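# From Uniform Words to Unknown Sources: Learning Random Automata under Smoothed Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Random deterministic finite automata (DFAs) were recently shown to be learnable in polynomial time from uniformly random labeled words. Under unrestricted distributions, they are hard for statistical query algorithms. We show that learnability extends to a broad class of unknown distributions. It suffices that the distribution is fixed independently of the automaton and that an inverse-polynomial fraction of its words, not marked in any way, end in $O(\log n)$ uniform letters. This covers every Santha–Vazirani source and every distribution perturbed by a constant rate of substitution noise. The learner sees one label per word and outputs a DFA with at most $n$ states. The proof combines exact recovery of the automaton's recurrent part with a general reduction, which makes any average-case learner with checkable success robust to extra examples chosen independently of the target. If pseudorandom functions exist, the reduction fails without this independence.

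## 1 Introduction

Learning a DFA from labeled words is one of the oldest problems in learning theory. It is tractable with membership and equivalence queries [2]. From random examples it is cryptographically hard in the worst case [20], even under the uniform distribution [11]. This has directed attention to random automata, which are also the standard benchmark for inference heuristics [22, 28].

For random automata, the input distribution matters. Angluin, Eisenstat, Kontorovich and Reyzin [4] proved a statistical query lower bound when it is unrestricted. The uniform case was a long-standing open problem [1, 13], which Cheng [9] recently solved with a polynomial-time algorithm.

Most sources of sequential data lie between these two cases. Their letters are somewhat unpredictable, but they are biased and depend on distant context in unknown ways. To our knowledge, no polynomial-time learner was known for this general setting. The obstacle is confounding. The useful signal is a weak correlation between the label and the last few letters, and a dependent source can create equally large correlations of its own.

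We show that this obstacle can be removed without learning the source. Our contributions are the following.

1. **Random DFAs are properly learnable under unknown smoothed distributions** (Theorem 4 and Corollary 5). Any distribution chosen independently of the automaton is allowed, provided that a $\gamma$ fraction of its words end in $O(\log n)$ uniform letters. The running time is polynomial in $n$, the word length, $1/\gamma$ and $1/\varepsilon$.
2. **Extra examples are computationally harmless in average-case learning** (Theorem 1). If enough well-distributed examples are hidden in an arbitrary pool, we can select, without seeing any labels, a sample on which a given learner succeeds. The learner is used as a black box. The pool must be independent of the target, and this condition is necessary in general (Theorem 2).

## 2 Motivating Example: A Confounded Suffix

Consider a long uniform word that ends in a given short suffix $w$. Just before $w$, the automaton's state is close to its stationary distribution $\pi$, whatever $w$ is. The mean label is therefore close to
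$$F(w)=\mathbb E_{q\sim\pi}[\text{label reached from } q \text{ by reading } w].$$
The matrix $F(uv)$, indexed by words $u$ and $v$, has rank at most $n$. Reconstruction relies on this structure.

Now suppose that the source draws a long word $y$, writes $yy$, and perturbs each letter with a small probability. Conditioning on the suffix now also biases the end of the first copy. The state before $w$ can therefore depend on $w$, and the empirical means need not converge to $F(w)$. More data does not remove this bias.

Rejection sampling would make the suffix uniform if we knew its conditional probability given the prefix. For a general source we cannot compute that probability. With noisy codewords, for instance, this is a decoding problem.

The learner can, however, draw its own random automata and label the observed words with them. The real target has the same distribution as these simulated targets. So it suffices to reweight the words until learning succeeds in simulation. The weights need not resemble the true importance weights.

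## 3 Theoretical Analysis

### 3.1 Notation and Definitions

Fix an alphabet $\Sigma$ of size $k\ge2$. Constants may depend on $k$. "With high probability" (whp) means with probability $1-o(1)$ as $n\to\infty$, uniformly in the other parameters.

**Definition 1 (Random Automaton).** The states are $Q=[n]$, with a fixed start state $q_0$. The $kn$ transitions are uniform in $Q$, the labels $f(q)$ are uniform in $\{-1,1\}$, and all these choices are independent. We write $qw$ for the state reached from $q$ on the word $w$. The label of a word $x$ is $f(q_0x)$.

States $p,q$ are *equivalent* if $f(pw)=f(qw)$ for every word $w$. Whp there is a closed, strongly connected set $R$ of more than $n/2$ states [17]. The *core* of the automaton is $R$ with equivalent states identified. It has no distinguished start state.

**Definition 2 (Refresh Map).** A refresh map on a finite set $X$ is a randomized polynomial-time map $S:X\to X$ such that $S(S(x))$ and $S(x)$ have the same distribution for every $x$. Separate calls to $S$ use independent randomness.

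One example ignores its input and samples from a fixed distribution. Another is the *tail refresh* $S_m$ on words of length at most $L$, where $L\ge m$. It deletes the last $\min(m,|x|)$ letters of $x$ and appends $m$ uniform letters.

**Definition 3 (Pools and Soft Distributions).** An $(S,N_0)$-*pool* is generated in three steps.

1. An adversary chooses $x_1,\dots,x_{N_0}\in X$.
2. The *clean* points $S(x_1),\dots,S(x_{N_0})$ are drawn.
3. The adversary sees them, adds arbitrary points of $X$, and permutes the list.

A distribution $D$ is $(S,\gamma)$-*soft* if $D=\gamma\,S(D')+(1-\gamma)D''$ for some distributions $D',D''$ on $X$.

The learner is never told which points are clean, and it does not know $D'$ or $D''$.

### 3.2 Selecting Examples without Labels

We state the reduction for an abstract test.

**Theorem 1 (Extra Examples Are Harmless).** *Let $S$ be a refresh map on $X$. Let $\mathcal T$ be a randomized test on $X^M$ such that*
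$$\Pr[\mathcal T(S(x_1),\dots,S(x_M))\text{ accepts}]\ge1-\delta\qquad\text{for all }x_1,\dots,x_M\in X.$$
*Let $\eta\in(0,1)$ and $N_0\ge 8M^3\ln(2|X|)/\eta^2$. Given any $(S,N_0)$-pool $z_1,\dots,z_N$, one can choose indices $i_1,\dots,i_M$, possibly with repetitions, such that*
$$\Pr[\mathcal T(z_{i_1},\dots,z_{i_M})\text{ accepts}]\ge1-\delta-\eta .$$
*The selection uses $\mathrm{poly}(N,M,1/\eta)$ operations and calls to $S$ and $\mathcal T$.*

To apply this to learning, let $\mathcal T$ draw a target from the prior, label the $M$ points, run the learner, and check its answer against the target. If the pool is independent of the real target, then running the learner on the real labels is distributed exactly as one more run of $\mathcal T$.

Only an efficiently samplable prior, efficient labeling and an efficient check are needed. For example, the theorem applies to the learners for random decision trees [19] and random DNF formulas [26], with success measured by error under the uniform distribution. The proof is in Appendix A.2.

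The next theorem shows why the pool must be independent of the target.

**Theorem 2 (Independence Is Needed).** *Assume that pseudorandom functions exist [15]. There is an efficiently samplable prior on polynomial-time Boolean concepts $c$, indexed by a security parameter $b$, with the following properties. Here $U$ is the uniform distribution and error is measured under $U$.*

1. *From examples drawn from $U$, a polynomial-time learner achieves error at most $1/b$ with probability $1-o(1)$.*
2. *There are distributions $D_c\ge U/2$, depending on $c$, from which every polynomial-time learner has expected error at least $1/2-o(1)$.*

The proof is in Appendix A.3.

### 3.3 Polynomial-Time Learning under Unknown Sources

A hypothesis that is accurate on uniform words may be useless under another distribution. We therefore need exact recovery, and we need it for arbitrary prefixes.

**Theorem 3 (Recovery from Random Tails).** *There are $m=O(\log n)$, $M=n^{O(1)}$ and a polynomial-time algorithm with the following property. For any fixed words $x_1,\dots,x_M$, given $S_m(x_1),\dots,S_m(x_M)$ labeled by a random automaton, the algorithm outputs the core whp.*

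Learnability from uniform words is due to Cheng [9], and we do not claim it as new. We prove Theorem 3 in full because the reduction needs this particular guarantee. Together with Theorem 1, it gives our main result.

**Theorem 4 (Learning under Unknown Sources).** *Let $m$ be as in Theorem 3, let $L\ge m$, and let $\gamma,\varepsilon\in(0,1]$. There is an algorithm with input parameters $n,L,\gamma,\varepsilon$ and with time and sample complexity $\mathrm{poly}(n,L,1/\gamma,1/\varepsilon)$ such that the following holds.*

*Let $D$ be any $(S_m,\gamma)$-soft distribution on words of length at most $L$, and draw a random $n$-state automaton independently of $D$. From independent labeled examples drawn from $D$, the algorithm outputs whp a DFA with at most $n$ states and error at most $\varepsilon$ under $D$.*

The probability is over the automaton, the sample and the algorithm. The restriction $L\ge m$ only excludes domains of polynomial size.

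**Corollary 5 (Smoothed Sources).** *For constants $\alpha,\rho>0$, random automata are properly learnable in time $\mathrm{poly}(n,L,1/\varepsilon)$ under each of the following unknown distributions, fixed independently of the automaton.*

1. *Any distribution on $\Sigma^L$ in which, at each of the last $m$ positions, every letter has probability at least $\alpha$ given all earlier letters.*
2. *Any distribution on words of length between $m$ and $L$, after each of the last $m$ letters is independently replaced by a uniform letter with probability $\rho$.*

*Proof.* In the first case, $D\ge(k\alpha)^mS_m(D)$ pointwise. In the second, all $m$ letters are replaced with probability $\rho^m$. In both cases $D$ is soft with $\gamma=n^{-O(1)}$. ∎

The first case includes Santha–Vazirani sources [25], hidden Markov models with emission probabilities bounded below, and autoregressive models with bounded logits. The source may be arbitrarily large, and it need not be stationary or efficiently samplable.

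*Proof sketch of Theorem 4.* The algorithm has three phases. The full proof is in Appendices A.4–A.7.

**Phase 1. Selecting the sample.** We run multiplicative weights over the observed words. A word gains weight if it is more useful to the simulated learner than a copy with a refreshed tail. Clean words have zero average gain, so the regret bound keeps the gain of our weights close to nonnegative. By a hybrid argument, the selected words are then almost as useful as words with uniform tails.

**Phase 2. Recovering the core.** Uniform tails reveal $F(w)$ for $|w|=O(\log n)$. We extend $F$ to long words by repeated ridge regression. The errors do not grow exponentially, because the chain that moves two distinct states by the same letter is nearly of rank one after $O(\log n)$ steps. A long random word sends all states to one state. Evaluating $F$ after this word gives the labels of all short continuations, which determine the core.

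**Phase 3. Attaching the start state.** The reachable states outside $R$ form a shallow tree. We fit this tree to the whole sample and obtain a consistent DFA with at most $n$ states. Occam's bound gives generalization under $D$.

## 4 Additional Related Work

**Learning random automata.** Trakhtenbrot and Barzdin [28] reconstruct automata from the labels of all short words, and we use their procedure. Freund et al. [14] learn randomly labeled automata when labels are visible along a random walk. Angluin and Chen [3] learn random automata from uniform words when the final state is visible. The closest work is Cheng's [9], which needs only one label per word. That analysis also follows pairs of states along a common word and handles the start state through short prefixes. Our contribution is to replace the uniform distribution by an unknown, dependent source.

**Structure of random automata.** We use known results on the giant component [17], the diameter [1, 28] and the merging of pairs [23]. Our estimate for the pair chain counts coincidences along words, as Broder and Shamir [8] do for random permutations. The extrapolation step is a regularized form of spectral learning [6, 18].

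**Semirandom models and reweighting.** Helpful adversaries originate with Blum and Spencer [7] and Feige and Kilian [12], and smoothed analysis with Spielman and Teng [27]. Problem-specific reweighting handles extra observations in matrix completion [10] and sparse recovery [21]. Multicalibration gives importance weights that are accurate for a class of tests [16]. The proof of Theorem 1 uses the boosting technique behind dense model and uniform min-max theorems [24, 29]. The additional observation is that a samplable prior makes the success of an entire learning algorithm into an efficient test on unlabeled data.

## 5 Conclusion and Future Work

Random automata are properly learnable in polynomial time under every target-independent source with a slightly random tail. The degree of our polynomial is large, and for noise rate $\rho$ it grows with $\log(1/\rho)$.

Two questions remain open. One is whether random automata are learnable under every target-independent distribution, with no smoothing. The other is whether smoothing suffices when the source depends on the automaton. Theorem 2 concerns a different prior and does not answer the second question.

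## A Omitted Proofs

### A.1 Notation and Known Facts

There is a constant $c_0$ such that a random automaton has the following properties whp.

- **(F1)** The largest strongly connected component $R$ has more than $n/2$ states and is reachable from every state. In particular, it is closed under transitions ([17]; see also [1, Section 1]).
- **(F2)** If $q$ is reachable from $p$, it is reachable by a word of length at most $c_0\ln n$ ([28]; [1, Theorem 1.1]).
- **(F3)** For all $p,q$, some word $w$ of length at most $c_0\ln n$ has $pw=qw$ [23]. This is stated there for two letters. For $k>2$, use any two of the letters.

We assume that $n$ is large, and we increase $c_0$ so that $c_0\ln n\ge3\log_2n$. Set
$$d=\lceil c_0\ln n\rceil,\qquad \tau=ndk^d,\qquad t=\lceil3\log_kn\rceil .$$
Since $k^d$ is polynomial in $n$, there is a constant $r$, divisible by $4$, such that $\kappa=n^{2-r/4}$ satisfies
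$$\kappa\,n^2k^{2d+2}(\tau+2d+1)^3\le 1/n. \tag{1}$$
Finally, set
$$\ell=rt,\qquad m=3\ell+2,\qquad M=\lceil nk^{2\ell+2}/\kappa^2\rceil .$$

Let $P_w(p,q)=\mathbf 1\{pw=q\}$, so that $P_{uv}=P_uP_v$, and let $P=k^{-1}\sum_{a\in\Sigma}P_a$. Measures on states are row vectors, and functions on states are column vectors. We write $e_p$ for the point mass at $p$. Fix a stationary distribution $\pi$ of $P$, and put $F(w)=\pi P_wf$.

Expectations over letters and words are uniform. For a function on $\Sigma^j$, the norm $\|\cdot\|$ is its root mean square. Subscripted norms are the usual unnormalized ones.

### A.2 Selecting Examples

*Proof of Theorem 1.* For a distribution $\omega$ on $[N]$, draw $i_1,\dots,i_M$ independently from $\omega$. Let $p(\omega)$ be the acceptance probability of $\mathcal T$ on $z_{i_1},\dots,z_{i_M}$, and let $\bar p(\omega)$ be the acceptance probability on $S(z_{i_1}),\dots,S(z_{i_M})$. By assumption, $\bar p(\omega)\ge1-\delta$.

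A *context* $c$ consists of a slot $j\in[M]$ and points of $X$ in the other $M-1$ slots. Let $\phi_c(z)$ be the acceptance probability when $z$ fills slot $j$, and define
$$g_c(z)=\phi_c(z)-\mathbb E\,\phi_c(S(z))\in[-1,1].$$

Given $\omega$, draw a random context as follows. Choose $j$ uniformly. Fill the earlier slots with independent pool points drawn from $\omega$, and fill the later slots with independent refreshed draws from $\omega$. Telescoping over $j$ gives
$$\mathbb E_c\,\mathbb E_{i\sim\omega}\,g_c(z_i)=\frac{p(\omega)-\bar p(\omega)}M. \tag{2}$$

**Clean points.** Condition on the adversary's initial choices $x_1,\dots,x_{N_0}$. For a fixed context $c$, the variables $g_c(S(x_i))$ are independent and lie in $[-1,1]$. They have mean zero by Definition 2. Let
$$\xi=\max_c\Big(-\frac1{N_0}\sum_{i\text{ clean}}g_c(z_i)\Big).$$
There are at most $(2|X|)^M$ contexts. Hoeffding's lemma and the sub-Gaussian maximal inequality give
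$$\mathbb E\,\xi\le\sqrt{2M\ln(2|X|)/N_0}\le\frac{\eta}{2M}. \tag{3}$$
The maximum ranges over all contexts, so it covers any points that the adversary adds later.

**The algorithm.** Let $\beta=\eta/(4M)$ and $H=\lceil\beta^{-2}\ln N\rceil$. Start with $\omega_1$ uniform. In round $s=1,\dots,H$, draw a context $c_s$ from $\omega_s$ as above. For each $i$, run $\mathcal T$ in this context once on $z_i$ and once on $S(z_i)$. Let $\hat g_s(i)\in\{-1,0,1\}$ be the first outcome minus the second, and update
$$\omega_{s+1}(i)\propto\omega_s(i)\,(1+\beta\hat g_s(i)).$$
At the end, choose $s\in[H]$ uniformly and output $M$ independent draws from $\omega_s$.

**Analysis.** The multiplicative weights bound [5] states that, for $\beta\le1/2$, any gains in $[-1,1]$ and every $i$,
$$\frac1H\sum_s\langle\omega_s,\hat g_s\rangle\ \ge\ \frac1H\sum_s\hat g_s(i)-\beta-\frac{\ln N}{\beta H}\ \ge\ \frac1H\sum_s\hat g_s(i)-2\beta .$$
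Average this inequality over the clean indices and take expectations. Given the pool, the past and $c_s$, the mean of $\hat g_s(i)$ is $g_{c_s}(z_i)$. By (2) and (3),
$$\frac1H\sum_s\frac{\mathbb E[p(\omega_s)-\bar p(\omega_s)]}{M}\ \ge\ -\mathbb E\xi-2\beta\ \ge\ -\frac\eta M .$$
The output is accepted with probability $H^{-1}\sum_s\mathbb E\,p(\omega_s)\ge1-\delta-\eta$. ∎

### A.3 Sources That Depend on the Target

*Proof of Theorem 2.* The domain is $[b^2]\times\{0,1\}^b$. Let $\Psi_s$ be a pseudorandom function on this domain with two output bits. Draw independent keys $s,s'\in\{0,1\}^b$, and define
$$c(i,x)=\begin{cases}s_i\oplus\mathbf 1\{\Psi_{s'}(i,x)=11\},& i\le b,\\ \text{the first bit of }\Psi_s(i,x),& i>b.\end{cases}$$

**Uniform examples.** Suppose that $\Psi_{s'}$ is replaced by a random function. Then a majority vote in each block $i\le b$ recovers $s$ from polynomially many examples, with probability $1-o(1)$. By pseudorandomness, the same holds for $\Psi_{s'}$. Knowing $s$ gives error at most $1/b$.

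**Dependent examples.** Define $D_c$ by first choosing $i$ uniformly. If $i\le b$ and both labels occur in block $i$, draw a fair bit $y$ and then a uniform $x$ with $c(i,x)=y$. Otherwise draw $x$ uniformly. Every point has at least half its uniform probability, so $D_c\ge U/2$.

Consider the experiment that samples from $D_c$ by rejection with at most $b$ attempts per example, runs the learner, and tests it at a fresh uniform point. This experiment is efficient.

First replace $\Psi_{s'}$ by a random function. Except with negligible probability, all rejection steps succeed and all queried points are distinct. A failed rejection step can be detected efficiently, so its probability is negligible in the original experiment as well. After the replacement, the examples with $i\le b$ are within negligible statistical distance of uniform points with independent fair labels.

The learner's view then depends on $s$ only through values of $\Psi_s$, so we can also replace $\Psi_s$ by a random function. Its success probability at a fresh point with $i>b$ is thus $1/2+o(1)$. These points have mass $1-1/b$. ∎

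### A.4 Structure of a Random Automaton

Let $\Omega$ be the set of ordered pairs of distinct states. Words act on pairs coordinatewise. Define a substochastic matrix on $\Omega$ by $K(x,y)=\Pr_a[xa=y]$. A merged pair stays merged, so $B=K^t$ has entries $B(x,y)=\Pr_{u\in\Sigma^t}[xu=y]$. Let $\nu$ be the average row of $B$, and write $B=\mathbf 1\nu+E$.

**Lemma 1.** *Whp, $\|B\|_F\le n^{1/10}$, $\|E\|_F\le n^{-2/5}$ and $\nu\mathbf 1\ge3/4$.*

*Proof.* For independent uniform $u,v\in\Sigma^t$,
$$\|B\|_F^2=\sum_{x\in\Omega}\Pr_{u,v}[xu=xv\in\Omega],\qquad 
\|E\|_F^2=\|B\|_F^2-\frac1{|\Omega|}\sum_{x,y\in\Omega}\Pr_{u,v}[xu=yv\in\Omega]. \tag{4}$$

Fix $u\ne v$, with longest common prefix of length $i$ and longest common suffix of length $j$. We estimate the two probabilities over the automaton, revealing transitions as the walks use them. A *coincidence* is a newly revealed transition that lands on a starting state or on a state already visited.

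**Upper bound for one starting pair.** Let $x=(p,q)$, and reveal the four walks from $p$ and $q$ along $u$ and $v$. If there are $c$ coincidences, the explored multigraph $\Gamma$ satisfies
$$\#\text{edges}-\#\text{vertices}=c-2.$$
There are at most $4t$ steps, so $\Pr[c\ge3]=O(t^6/n^3)$.

Suppose that $c\le2$ and $xu=xv\in\Omega$. If $\Gamma$ is connected, it has at most one undirected cycle. Apply Lemma 6 (Appendix A.7) to the two walks from $p$ and to the two walks from $q$. Both $pu_{\le i}$ and $qu_{\le i}$ must be the unique source of that cycle. This forces $pu=qu$, a contradiction.

Hence the walks from $p$ and the walks from $q$ form two components. Each contains a cycle by Lemma 6, and $c\le2$, so each contains exactly one.

By Lemma 6 again, the $v$-walk from $p$ leaves the $u$-walk and rejoins it through a new transition. This happens at the same step $a$ of both walks, and they coincide afterwards. The letters after position $a$ therefore agree, so $t-j\le a\le t$. The same holds for $q$ with some step $a'$. Each choice of $(a,a')$ prescribes the endpoints of two new transitions. Thus
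$$\Pr[xu=xv\in\Omega]\le\frac{(j+1)^2}{n^2}+O\Big(\frac{t^6}{n^3}\Big). \tag{5}$$

**Lower bound for two starting pairs.** Let $x=(p,q)$ and $y=(p',q')$ consist of four distinct states. For $a,a'\in\{t-j,\dots,t\}$, consider the event that the only two coincidences are $p'v_{\le a}=pu_{\le a}$ and $q'v_{\le a'}=qu_{\le a'}$. These $(j+1)^2$ events are disjoint, and each implies $xu=yv\in\Omega$. Each has probability at least $n^{-2}(1-(4t+4)/n)^{4t}$. Thus
$$\Pr[xu=yv\in\Omega]\ge\frac{(j+1)^2}{n^2}\Big(1-O\Big(\frac{t^2}n\Big)\Big). \tag{6}$$

**Averaging.** We have $\Pr[u=v]\le n^{-3}$ and $\mathbb E(j+1)^2\le\sum_{s\ge0}(2s+1)2^{-s}=6$. Also, a $1-O(1/n)$ fraction of the pairs $(x,y)$ consist of four distinct states. Substituting (5) and (6) into (4) gives
$$\mathbb E\|B\|_F^2=O(1),\qquad \mathbb E\|E\|_F^2=O(t^6/n).$$
A pair can merge only through a coincidence, so $\mathbb E[1-\nu\mathbf 1]=O(t^2/n)$. Markov's inequality proves all three claims. ∎

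For a row vector $z$ and a column vector $g$, define $V_s(z,g)=\mathbb E_{w\in\Sigma^s}(zP_wg)^2$.

**Lemma 2.** *On the event of Lemma 1, the following hold.*

*(a) For every state $p$, $\|e_pP^\ell-\pi\|_1\le\kappa/2$.*

*(b) For every $z$ with $z\mathbf 1=0$, every $g$ and every $s\ge\ell$,*
$$V_s(z,g)\le V_\ell(z,g)+2\kappa\|z\|_1^2\|g\|_\infty^2 .$$

*Proof.* Let $\lambda\le1$ be the spectral radius of $K$. We first show that $\lambda^t\ge1/2$. Since $\|\mathbf 1\|_2\|\nu\|_2\le\|B\|_F$, the Neumann series gives
$$\nu(\mu I-E)^{-1}\mathbf 1=\frac{\nu\mathbf 1}{\mu}+O(n^{-3/10})\qquad\text{for }\mu\in[1/2,2].$$
This exceeds $1$ at $\mu=1/2$ and is below $1$ at $\mu=2$, so it equals $1$ at some intermediate $\mu$. Then $(\mu I-E)^{-1}\mathbf 1$ is an eigenvector of $B$ with eigenvalue $\mu$. Hence $\lambda^t\ge1/2$.

By Perron–Frobenius, $Kh=\lambda h$ for some $h\ge0$ with $\|h\|_2=1$. The matrix $K$ commutes with swapping the two coordinates, so we may take $h$ symmetric.

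The product of the two largest singular values of $B$ is at most $\|B\|_F\|E\|_F\le n^{-3/10}$. So $B$ multiplies the area of any parallelogram by at most $n^{-3/10}$. Applying this $j$ times to the parallelogram spanned by $h$ and a vector $y$ gives
$$\operatorname{dist}_2(B^jy,\mathbb Rh)\le(2n^{-3/10})^j\|y\|_2\le n^{-j/4}\|y\|_2 .$$
Since $K$ does not increase the sup norm and $|\Omega|\le n^2$, it follows that for every $s$,
$$\operatorname{dist}_2(K^sy,\mathbb Rh)\le n^{1-\lfloor s/t\rfloor/4}\|y\|_\infty. \tag{7}$$

**Part (a).** Let $\|g\|_\infty\le1$, and set $y(p,q)=g(p)-g(q)$. Then $(K^\ell y)(p,q)=(e_p-e_q)P^\ell g$. This function is antisymmetric, so it is orthogonal to $h$. By (7),
$$\|(e_p-e_q)P^\ell\|_1\le2n^{1-r/4}\le\kappa/2.$$
Averaging over $q\sim\pi$ proves (a).

**Part (b).** The operator $K-\lambda I$ annihilates $h$ and has norm at most $2$ in the sup norm. By (7),
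$$\sum_{s\ge\ell}\|K^{s+1}y-\lambda K^sy\|_\infty\le4tn^{1-r/4}\|y\|_\infty\le\kappa\|y\|_\infty .$$
Take $y(p,q)=(g(p)-g(q))^2$, so that $\|y\|_\infty\le4\|g\|_\infty^2$. Because $z\mathbf 1=0$,
$$V_s(z,g)=-\frac12\sum_{(p,q)\in\Omega}z_pz_q\,(K^sy)(p,q).$$
Consequently $\sum_{s\ge\ell}|V_{s+1}-\lambda V_s|\le2\kappa\|z\|_1^2\|g\|_\infty^2$. Since $V_s\ge0$ and $\lambda\le1$, this proves (b). ∎

The next lemma is classical [14, 28]. We include its short proof.

**Lemma 3.** *Whp, any two inequivalent states are distinguished by a word of length at most $d$.*

*Proof.* Fix the transitions and two states $p,q$. Let $\sim_j$ be the equivalence relation generated by the pairs $(pw,qw)$ with $|w|\le j$. The two states agree on all words of length at most $d$ exactly when $f$ is constant on each class of $\sim_d$.

If $\sim_j$ equals $\sim_{j+1}$ for some $j<d$, this relation is preserved by every letter. It then contains all pairs $(pw,qw)$, so agreement up to length $d$ implies equivalence.

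Otherwise $\sim_d$ has at most $n-d$ classes, and $f$ is constant on them with probability at most $2^{-d}\le n^{-3}$. A union bound over pairs completes the proof. ∎

**Lemma 4.** *Let $d_0=\lfloor\frac14\log_kn\rfloor$. Whp, distinct words of length at most $d_0$ lead from $q_0$ to distinct states, and every word of length $d_0$ leads into $R$.*

*Proof.* Exploring these words reveals $O(n^{1/4})$ transitions, so a coincidence has probability $O(n^{-1/2})$. This proves the first claim.

Fix $w\in\Sigma^{d_0}$. Let $\mathcal E_w$ be the event that (F1) holds, the walk from $q_0$ along $w$ has no repeated state, and $q_0w\notin R$. On this event the entire walk avoids $R$, because $R$ is closed.

Choose an independent uniform state $q'$. Given $\mathcal E_w$, it lies in $R$ with probability at least $1/2$. In that case the set reachable from $q'$ has more than $n/2$ states and avoids the walk.

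To bound the probability of this outcome, reveal the walk first. Then explore from $q'$, stopping on contact with the walk. At least $kn/2$ new transitions must all miss the $d_0+1$ states of the walk. Hence $\Pr[\mathcal E_w]\le2e^{-kd_0/2}$. Since $ke^{-k/2}\le2/e$, a union bound over $w$ gives probability at most $2(2/e)^{d_0}=o(1)$. ∎

### A.5 Recovering the Core

**Lemma 5 (Extrapolation).** *Assume Lemma 2(b). Suppose we are given estimates $\hat F(w)\in[-1,1]$ with $|\hat F(w)-F(w)|\le\kappa$ for all $|w|\le2\ell+2$. Then we can compute a function $\Phi(x)$, in time $\mathrm{poly}(n,|x|)$, such that*
$$\mathbb E_{x\in\Sigma^j}(\Phi(x)-F(x))^2\le324\,\kappa n^2j^3\qquad\text{for every }j\ge\ell .$$

*Proof.* Put $y_w=\pi P_w-\pi$. This vector sums to zero and has $\|y_w\|_1\le2$. For $u\in\Sigma^{\ell+1}$, consider the entries
$$F(uv)-F(v)=y_uP_vf .$$
Let $G$ be the matrix of these entries with $v\in\Sigma^\ell$, and let $G_+$ be the one with $v\in\Sigma^{\ell+1}$. Define $\hat G$ and $\hat G_+$ in the same way from $\hat F$. All entries have absolute value at most $2$, and the estimates have entrywise error at most $2\kappa$.

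For a function $\alpha$ on $\Sigma^{\ell+1}$, write $(\alpha G)(v)=\mathbb E_u\alpha(u)G(u,v)$, and likewise for the other matrices.

**Step 1: a nonexpansive extension map.** The vector $z=\mathbb E_u\alpha(u)y_u$ sums to zero and satisfies $\|z\|_1\le2\|\alpha\|$. Lemma 2(b) with $g=f$ gives
$$\|\alpha G_+\|^2\le\|\alpha G\|^2+8\kappa\|\alpha\|^2.$$
Replacing either matrix by its estimate changes the squared norm by at most $8\kappa\|\alpha\|^2$. Therefore
$$\|\alpha\hat G_+\|^2\le\|\alpha\hat G\|^2+24\kappa\|\alpha\|^2. \tag{8}$$

For a function $\sigma$ on $\Sigma^\ell$, define
$$\alpha_\sigma=\arg\min_\alpha\ \|\alpha\hat G-\sigma\|^2+24\kappa\|\alpha\|^2,\qquad \Lambda\sigma=\alpha_\sigma\hat G_+ .$$
Let $\Pi$ be the orthogonal projection onto the subspace of pairs $(\alpha\hat G,\sqrt{24\kappa}\,\alpha)$. The pair associated with $\alpha_\sigma$ is $\Pi(\sigma,0)$. Thus $\Lambda$ is linear, and (8) gives
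$$\|\Lambda\sigma\|\le\|\sigma\|. \tag{9}$$
If $\sigma=\beta\hat G$, the pair associated with $\alpha_\sigma-\beta$ is $\Pi(0,-\sqrt{24\kappa}\,\beta)$. Applying (8) to $\alpha_\sigma-\beta$ gives
$$\|\Lambda(\beta\hat G)-\beta\hat G_+\|\le\sqrt{24\kappa}\,\|\beta\|. \tag{10}$$

**Step 2: representing long words by short ones.** Let $C_j=\mathbb E_{w\in\Sigma^j}\,y_w^\top y_w$. Since $\pi P=\pi$, the values $\pi P_wg$ form a martingale as uniform letters are prepended to $w$. Prepending $a$ changes the value by $y_aP_wg$. Orthogonality of the increments gives
$$g^\top C_jg=\sum_{s<j}\mathbb E_aV_s(y_a,g).$$
Set $Z=C_{\ell+1}+8\kappa I$. Every summand is at most $g^\top Zg$. For $s\le\ell$ this is immediate, and for $s>\ell$ it follows from Lemma 2(b). Hence $C_j\preceq jZ$. Writing $\theta_w=y_wZ^{-1}y_w^\top$, we obtain
$$\mathbb E_{w\in\Sigma^j}\theta_w=\operatorname{tr}(Z^{-1}C_j)\le jn. \tag{11}$$

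For a fixed $w$, put $g=Z^{-1}y_w^\top$, $\beta(u)=y_ug$ and $\zeta=8\kappa g^\top$. Then $y_w=g^\top Z$ and $\theta_w=\|\beta\|^2+8\kappa\|g\|_2^2$. It follows that
$$y_w=\mathbb E_u\beta(u)y_u+\zeta,\qquad\|\beta\|^2\le\theta_w,\qquad\|\zeta\|_1^2\le8\kappa n\theta_w. \tag{12}$$

Let $\sigma_w$ and $\sigma_w^+$ be the function $v\mapsto y_wP_vf$ on $\Sigma^\ell$ and on $\Sigma^{\ell+1}$, respectively. By (12), both $\|\sigma_w-\beta\hat G\|$ and $\|\sigma_w^+-\beta\hat G_+\|$ are at most $2\kappa\|\beta\|+\|\zeta\|_1$. Using (9) and (10),
$$\|\Lambda\sigma_w-\sigma_w^+\|\le(\sqrt{24\kappa}+4\kappa)\|\beta\|+2\|\zeta\|_1\le15\sqrt{\kappa n\theta_w}. \tag{13}$$

**Step 3: iteration.** For the empty word we have $\sigma_\emptyset=0$, and in general
$$\sigma_{wa}(v)=\sigma_w^+(av)+F(av)-F(v).$$
Accordingly, the algorithm sets $\hat\sigma_\emptyset=0$ and
$$\hat\sigma_{wa}(v)=(\Lambda\hat\sigma_w)(av)+\hat F(av)-\hat F(v).$$
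Let $\Delta_j=(\mathbb E_{w\in\Sigma^j}\|\hat\sigma_w-\sigma_w\|^2)^{1/2}$. By (9), (11), (13) and Minkowski's inequality,
$$\Delta_{j+1}\le\Delta_j+15n\sqrt{\kappa j}+2\kappa .$$
Hence $\Delta_j\le17n\sqrt\kappa\,j^{3/2}$.

For $|v|=\ell$, define $\Phi(wv)=\hat\sigma_w(v)+\hat F(v)$. Its root mean square error on words of length $j$ is at most $\Delta_{j-\ell}+\kappa\le18n\sqrt\kappa\,j^{3/2}$, as claimed.

All matrices have polynomial dimension. In our application their entries are rationals of polynomial bit length, so $\Phi$ can be computed exactly in polynomial time. ∎

*Proof of Theorem 3.* Fix an automaton satisfying (F1)–(F3) and Lemmas 2 and 3.

**Estimating $F$.** Each example has the form $x'bw$, where $x'$ is fixed, and $b\in\Sigma^\ell$ and $w\in\Sigma^{2\ell+2}$ are uniform. Let $\hat F(w)$ be the average label of the examples ending in $w$, or $0$ if there are none. By a Chernoff bound, whp every $w$ occurs at least $n/(2\kappa^2)$ times.

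Condition on these suffixes. The labels are independent, and a label with suffix $w$ has mean $e_{q_0x'}P^\ell P_wf$. By Lemma 2(a), this is within $\kappa/2$ of $F(w)$. Hoeffding's inequality gives $|\hat F(w)-F(w)|\le\kappa$ for all $w\in\Sigma^{2\ell+2}$, except with probability $2k^{2\ell+2}e^{-n/16}$.

For shorter words, define $\hat F(w)=\mathbb E_a\hat F(aw)$ recursively. The same identity holds for $F$, so the error bound is preserved. Lemma 5 now provides $\Phi$.

**Reaching a single state.** Draw $w_0\in\Sigma^\tau$ uniformly. By (F3), each block of $d$ letters merges any given pair with probability at least $k^{-d}$. Thus, except with probability $n^2e^{-n}$, the word $w_0$ sends all states to a single state $q_*$. This state lies in $R$, because $R$ is closed. Moreover, $F(w_0x)=f(q_*x)$ for every $x$.

By Lemma 5 and (1),
$$\mathbb E_{w_0}\sum_{|x|\le2d+1}\big(\Phi(w_0x)-F(w_0x)\big)^2\le324\,\kappa n^2k^{2d+2}(\tau+2d+1)^3\le\frac{324}n .$$
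Whp the sum is below $1$. The sign of $\Phi(w_0x)$ then equals $f(q_*x)$ for every $|x|\le2d+1$.

**Building the core.** For $|x|\le d+1$, form the signature $(f(q_*xv))_{|v|\le d}$. By Lemma 3, two signatures agree exactly when the corresponding states are equivalent. By (F2), every state of $R$ equals $q_*x$ for some $|x|\le d$.

Take the distinct signatures of words of length at most $d$ as states. Let the letter $a$ send the signature of $x$ to that of $xa$, and label each signature by its entry at the empty word. The result is the core. If the table is inconsistent, the algorithm reports failure, so it runs in polynomial time on every input. ∎

### A.6 Final Proof

*Proof of Theorem 4.* Let $X$ be the set of words of length at most $L$. Set
$$\eta=\frac1n,\qquad N_0=\big\lceil8M^3n^2\ln(2|X|)\big\rceil,\qquad N=\Big\lceil\frac{2N_0}\gamma+\frac{2kn\ln n}\varepsilon\Big\rceil .$$
Since $\ln|X|=O(L)$, the number $N$ is polynomial in the stated parameters. Draw $N$ labeled examples.

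**Selection and recovery.** Whp at least $N_0$ of the words come from the component $S_m(D')$. Conditioned on any such assignment of words to components, the sample is an $(S_m,N_0)$-pool that is independent of the target.

Define $\mathcal T$ on $M$ words as follows. Draw a new random automaton, label the words with it, and run the algorithm of Theorem 3. Accept if that automaton has a core and the output is isomorphic to it. Strongly connected components, state equivalence, and isomorphism of strongly connected DFAs are all computable in polynomial time, so $\mathcal T$ is efficient.

By Theorem 3, this test satisfies the hypothesis of Theorem 1 with $\delta=o(1)$. Apply Theorem 1 to the unlabeled words. The selected words are independent of the target. Running the recovery algorithm on their real labels therefore yields the target's core with probability $1-o(1)$.

**Attaching the start state.** Define a recursive procedure $\mathrm{Attach}(u)$ on prefixes $u$, using all $N$ examples.

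1. Suppose some core state $q$ has the property that, for every example of the form $uv$, reading $v$ from $q$ gives the example's label. Return $q$.
2. Otherwise create and return a new state. Give it the label of the example $u$ if there is one, and an arbitrary label if not. Set its $a$-transition to $\mathrm{Attach}(ua)$ for each letter $a$.

The start state is $\mathrm{Attach}(\emptyset)$. The algorithm aborts if the total number of states exceeds $n$.

If $q_0u\in R$, the first case applies. On the event of Lemma 4, new states are therefore created only for words of length less than $d_0$, and these words reach distinct target states outside $R$. The core has at most $|R|$ states, so the output has at most $n$ states. By construction it agrees with all $N$ examples.

**Generalization.** At most $n^{kn+1}2^n$ languages have a DFA with at most $n$ states. For each fixed target, the probability that one of them has error greater than $\varepsilon$ and agrees with the entire sample is at most
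$$n^{kn+1}2^ne^{-\varepsilon N}=o(1).$$
A union bound over the failure events completes the proof. ∎

### A.7 Technical Lemma

Loops and pairs of parallel edges count as cycles below. A *source* of a cycle is a vertex at which both cycle edges point outwards.

**Lemma 6.** *Let $\Gamma$ be a connected directed multigraph with at most one undirected cycle. Suppose it contains two distinct directed walks with the same start, end and length. Then both walks are paths. They share an initial segment, separate at a vertex $s$, rejoin at the same step, and coincide afterwards. Their middle segments form the cycle of $\Gamma$, and $s$ is its only source.*

*Proof.* Let the walks first differ by leaving a vertex $s$ along distinct edges $e$ and $e'$.

Suppose that $\Gamma$ has a directed cycle. At most one of $e,e'$ lies on it, so we may assume that $e$ is a bridge. The first walk cannot return after crossing $e$, so the common endpoint lies beyond $e$. The second walk must therefore return to $s$ and cross $e$ later. This places the cycle on the same side of $e$ as $s$. The other side is a tree, so the two walks coincide after crossing $e$. The second walk is then strictly longer, a contradiction.

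Thus $\Gamma$ has no directed cycle, and both walks are paths. Let $z$ be the first vertex after $s$ on the first path that also lies on the second. The two segments from $s$ to $z$ are internally disjoint. They form an undirected cycle whose only source is $s$. Any disagreement after $z$ would produce a second cycle, so the remaining segments coincide. Since the total lengths are equal, both paths reach $z$ at the same step. ∎
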